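\documentclass[a4paper]{article}

\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\mini}{\mathop{\rm minimize}}
\newcommand{\subj}{\mbox{subject to}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\D}{{\rm D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Twice continuously differentiable exact penalty functions for nonlinear semidefinite programming problems and their minimal number of variables}
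\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known exact penalty functions for nonlinear semidefinite programming problems lose twice differentiability where strict complementarity fails, while the recently proposed twice continuously differentiable one needs a divergent penalty parameter. We show that both properties can be had together, and that for a $d \times d$ matrix constraint this takes exactly $d(d+1)/2$ auxiliary variables. Under nondegeneracy, we construct an explicit $C^{2}$ function with one auxiliary symmetric matrix. On any given sublevel set and for a finite penalty parameter, its stationary points, second-order stationary points, local minimizers, and global minimizers correspond bijectively to the Karush-Kuhn-Tucker points, weak second-order points, local solutions, and global solutions of the problem. Neither strict complementarity nor isolated solutions are assumed. Conversely, every $C^{2}$ formula with fewer auxiliary variables fails on some nondegenerate problem along any prescribed sequence of penalty parameters, however many derivatives of the data it uses. As an application, we give a penalty method that converges to second-order stationary points and changes its penalty parameter only finitely often.
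\end{abstract}

\section{Introduction} \label{sec:intro}
We ask when the nonlinear semidefinite programming problem (NSDP)
\begin{align}
\begin{aligned} \label{NSDP}
& \mini_{x \in \R^{n}} & & f(x)
\\
& \subj & & g(x) = 0, ~ G(x) \succeq O
\end{aligned}
\end{align}
can be replaced by the unconstrained minimization of a single twice continuously differentiable function. Here $f \colon \R^{n} \to \R$, $g \colon \R^{n} \to \R^{m}$, and $G \colon \R^{n} \to \S^{d}$ are smooth, $\S^{d}$ is the space of real symmetric matrices of order $d$, and $X \succeq O$ means that $X$ is positive semidefinite.

The question comes from the search for second-order stationary points. Their theory was developed by Fukuda, Haeser, and Mito~\cite{FHM} and by Li, Yamakawa, and Fukuda~\cite{LYF} through the quadratic penalty function, which is not of class $C^{2}$. Yamakawa~\cite{Ya} replaced it by a $C^{2}$ function built from ${\rm tr}([-G(x)]_{+}^{4})$, so that trust region methods apply to the subproblems. That function is not exact. Its gradient equals $\nabla f$ on the feasible set, and hence the penalty parameter must diverge unless $\nabla f$ vanishes at the limit. The interior-point method of~\cite{AOT} also drives a parameter to its limit.

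Differentiable exact penalty functions avoid this. For equality constraints, Fletcher's function~\cite{Fl} is smooth, and it can be used to compute second-order points~\cite{GEB}. It was extended to inequalities~\cite{DG85,GP,Lu} and to second-order cones~\cite{FSF}, and exact penalty functions and exact augmented Lagrangians for NSDPs were studied by Fukuda and Louren\c{c}o~\cite{FL} and by Dolgopolik~\cite{Do}. These extensions contain a projection onto the cone. They are of class $C^{1}$, but in general they are not twice differentiable at solutions without strict complementarity. The smooth variant in~\cite{EFOS} keeps the bound constraints in the subproblem.

Smoothness can also be obtained by turning $G(x) \succeq O$ into an equation with a squared slack variable~\cite{LFF}. This creates stationary points that are not Karush-Kuhn-Tucker (KKT) points. Ding and Wright~\cite{DW} showed that second-order points are preserved by the equation $G(x) = YY^{\top}$, which has $d^{2}$ new variables and determines $Y$ only up to an orthogonal factor. For a symmetric slack matrix, an additional eigenvalue condition is needed. To our knowledge, it has not been decided whether new variables are necessary, or how many are needed.

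We answer both questions. Put $N \coloneqq d(d+1)/2$.
\begin{itemize}
\item $N$ auxiliary variables are sufficient (Theorem~\ref{thm:exact}). Under nondegeneracy, an explicit $C^{2}$ function reproduces the KKT points, the weak second-order points, and the local and global solutions of~\eqref{NSDP}. On the sublevel set under consideration, it has no other stationary points.
\item $N$ auxiliary variables are necessary (Theorem~\ref{thm:lower}). This holds if we require only the correct set of global minimizers. It also holds if we require only that there be no spurious local minimizers. In both cases the relevant minimizers are required to stay in a compact set. The penalty parameter may depend on the problem arbitrarily, and optimal values need not be preserved.
\end{itemize}
In particular, Fletcher's function has no $C^{2}$ counterpart in the original variables, even for one inequality constraint. Unlike~\cite{Ya}, our positive results need a constraint qualification; see Remark~\ref{rem:scope}.

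Section~\ref{sec:pre} fixes notation and optimality conditions. Section~\ref{sec:penalty} constructs the function and proves its exactness, and Section~\ref{sec:lower} proves the lower bound. A penalty method is given in Section~\ref{sec:method}, and Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries} \label{sec:pre}
We first collect notation and then recall the optimality conditions for~\eqref{NSDP}.

\subsection{Mathematical notation}
Matrices carry the trace inner product, and $\Vert \cdot \Vert$ is the Euclidean or Frobenius norm. The derivative of a map $\psi$ is $\D\psi$, and an asterisk denotes the adjoint. For $X, Y \in \S^{d}$, put $X \circledcirc Y \coloneqq \frac{1}{2}(XY + YX)$.

A function $\psi \colon \R \to \R$ acts on $\S^{d}$ through the eigenvalues. This defines $[X]_{+}$, where $[t]_{+} \coloneqq \max\{t, 0\}$, the real cube root $X^{1/3}$, and
\begin{align*}
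\Q(X) \coloneqq [X]_{+}^{3}.
\end{align*}
We use the Daleckii-Krein theorem~\cite[Section~2.3]{Hi}. If $\psi$ is of class $C^{k}$ with $k \geq 1$, then so is the induced map on $\S^{d}$. In an orthonormal eigenbasis of $X$ with eigenvalues $\lambda_{i}$, its derivative multiplies the $(i,j)$-th entry by the divided difference of $\psi$ at $\lambda_{i}$ and $\lambda_{j}$. Thus $\Q$ is of class $C^{2}$. We denote the divided differences of $t^{3}$ and $[t]_{+}^{3}$ by $\kappa_{ij}$ and $\kappa_{ij}^{+}$, respectively. They satisfy
\begin{align} \label{eq:kappa}
0 \leq \kappa_{ij}^{+} \leq \kappa_{ij}, \qquad \kappa_{ij} = 0 \iff \lambda_{i} = \lambda_{j} = 0, \qquad \kappa_{ij}^{+} = 0 \iff \lambda_{i}, \lambda_{j} \leq 0.
\end{align}

\subsection{Optimality conditions}
Let $\C(x) \coloneqq (g(x), G(x))$ and $J(x) \coloneqq \D\C(x)$. For $\Lambda = (y, Z) \in \R^{m} \times \S^{d}$, the Lagrange function is $L(x, \Lambda) \coloneqq f(x) - \langle \Lambda, \C(x) \rangle$. We measure infeasibility by
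\begin{align*}
\nu(x) \coloneqq \left( \Vert g(x) \Vert^{2} + \Vert [-G(x)]_{+} \Vert^{2} \right)^{1/2}, \qquad
\P(x) \coloneqq \frac{1}{2} \Vert g(x) \Vert^{2} + \frac{1}{4} {\rm tr}([-G(x)]_{+}^{4}).
\end{align*}
The second measure is the $C^{2}$ function of~\cite{Ya}.

\begin{definition}
A feasible point $x$ is nondegenerate if $J(x)^{\ast}(y, Z) = 0$ and $G(x) Z = O$ imply $(y, Z) = 0$. A feasible point $x$ is a KKT point if $\nabla_{x} L(x, \Lambda) = 0$, $Z \succeq O$, and $G(x) Z = O$ for some $\Lambda = (y, Z)$.
\end{definition}

\noindent
A nondegenerate local solution is a KKT point, and a nondegenerate KKT point has a unique multiplier~\cite{BS,Sh}. The following assumption is in force throughout.

\begin{assumption} \label{ass}
The functions $f$, $g$, and $G$ are of class $C^{3}$. The feasible set is nonempty, and all its points are nondegenerate. For some $\beta \geq 0$, the function $f + \beta \nu^{2}$ has bounded sublevel sets.
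\end{assumption}

Let $\bar{x}$ be a KKT point with multiplier $\bar{\Lambda} = (\bar{y}, \bar{Z})$, and let the columns of $U$ form an orthonormal basis of ${\rm Ker}\, G(\bar{x})$. Define the critical subspace $\T$ and the symmetric matrix $H$ by
\begin{gather*}
\T \coloneqq \{ h \in \R^{n}; \, \D g(\bar{x}) h = 0, ~ U^{\top} (\D G(\bar{x}) h) U = O \},
\\
h^{\top} H h \coloneqq h^{\top} \nabla_{xx}^{2} L(\bar{x}, \bar{\Lambda}) h + 2 \big\langle \bar{Z}, (\D G(\bar{x}) h) \, G(\bar{x})^{\dagger} \, (\D G(\bar{x}) h) \big\rangle,
\end{gather*}
where $\dagger$ denotes the Moore-Penrose inverse. The last term is the sigma term.

\begin{definition}
The KKT point $\bar{x}$ satisfies the weak second-order necessary condition (WSONC)~\cite{FHM} if $h^{\top} H h \geq 0$ for all $h \in \T$. It satisfies strict complementarity if $G(\bar{x}) + \bar{Z} \succ O$.
\end{definition}

\noindent
Under strict complementarity, $\T$ is the whole critical cone. We need the following standard interpretation of $H$; see~\cite{Sh}.

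\begin{lemma} \label{lem:manifold}
Let $\M$ be the set of feasible points $z$ with $\rank G(z) = \rank G(\bar{x})$. Near $\bar{x}$, it is a $C^{3}$ manifold whose tangent space at $\bar{x}$ is $\T$, and
\begin{align*}
f(z) = f(\bar{x}) + \tfrac{1}{2} (z - \bar{x})^{\top} H (z - \bar{x}) + o(\Vert z - \bar{x} \Vert^{2}) \quad (z \in \M, ~ z \to \bar{x}).
\end{align*}
\end{lemma}

\begin{proof}
Split matrices into blocks along the range and the kernel of $G(\bar{x})$. Near $\bar{x}$, the set $\M$ is given by $g = 0$ and $G_{22} - G_{21} G_{11}^{-1} G_{12} = O$. The derivative of this system at $\bar{x}$ has kernel $\T$ and is surjective by nondegeneracy. On $\M$, we have $f = L(\, \cdot \,, \bar{\Lambda}) + \langle \bar{Z}_{22}, G_{21} G_{11}^{-1} G_{12} \rangle$. The expansion follows from $\nabla_{x} L(\bar{x}, \bar{\Lambda}) = 0$ and $G_{12}(\bar{x}) = O$.
\end{proof}

\section{Twice continuously differentiable exact penalty function} \label{sec:penalty}
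We start from a version of the existing $C^{1}$ exact penalty functions. Define a self-adjoint operator on $\R^{m} \times \S^{d}$ by
\begin{align*}
\N(x)(y, Z) \coloneqq J(x) J(x)^{\ast} (y, Z) + (0, G(x)^{2} \circledcirc Z) + \P(x) (y, Z).
\end{align*}
Its quadratic form is $\Vert J^{\ast}(y, Z) \Vert^{2} + \Vert G Z \Vert^{2} + \P \Vert (y, Z) \Vert^{2}$, so it is positive definite for every $x$ by Assumption~\ref{ass}. For a penalty parameter $\gamma > 0$, put
\begin{align*}
\Lambda(x) = (y(x), Z(x)) \coloneqq \N(x)^{-1} J(x) \nabla f(x), \quad
c(x) \coloneqq \gamma (1 + \Vert \Lambda(x) \Vert^{2}), \quad
W(x) \coloneqq G(x) - \frac{Z(x)}{c(x)}.
\end{align*}
These maps are of class $C^{2}$. For $S \in \S^{d}$, let
\begin{align*}
r(x, S) \coloneqq (g(x), G(x) - S), \qquad
\A(x, S) \coloneqq f(x) - \langle \Lambda(x), r(x, S) \rangle + \frac{c(x)}{2} \Vert r(x, S) \Vert^{2}.
\end{align*}
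Completing the square shows that $\A(x, S) - \frac{c(x)}{2} \Vert S - W(x) \Vert^{2}$ does not depend on $S$. Hence
\begin{align*}
F(x) \coloneqq \min_{S \succeq O} \A(x, S) = \A(x, [W(x)]_{+})
\end{align*}
is the sum of a $C^{2}$ function and the $C^{1}$ function $\frac{c}{2} \Vert [-W]_{+} \Vert^{2}$. We write $\rho(x) \coloneqq r(x, [W(x)]_{+})$. These ingredients are known. The multiplier estimate follows~\cite{Fl,GP,Lu} and the matrix versions in~\cite{Do,FL}, and the factor $1 + \Vert \Lambda \Vert^{2}$ follows~\cite{DL}.

We propose the following function of $(x, B) \in \R^{n} \times \S^{d}$:
\begin{align} \label{def:Phi}
\Phi(x, B) \coloneqq \A(x, \Q(B)) + c(x) \left( \frac{1}{2} \Vert T R T \Vert^{2} + \Vert R \Vert^{4} \, \varphi(\langle B, R \rangle) \right),
\end{align}
where
\begin{align*}
R \coloneqq B^{3} - W(x), \qquad T \coloneqq \Q(-W(x)), \qquad \varphi(t) \coloneqq t + \sqrt{1 + t^{2}}.
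\end{align*}
It is of class $C^{2}$ because all its ingredients are. We put $B(x) \coloneqq W(x)^{1/3}$, and we attach a subscript $\gamma$ when the parameter has to be displayed.

The use of powers of positive parts to smooth complementarity conditions goes back at least to~\cite{ZG}. By itself, it creates stationary points at singular matrices $B$. The last term of~\eqref{def:Phi} removes them, and it is of fourth order in $R$, so that it does not disturb the second-order conditions. The term containing $T$ is used only for Theorem~\ref{thm:exact}~(iv).

\begin{lemma} \label{lem:fiber}
For every $\gamma > 0$, we have $\Phi(x, B) \geq F(x) = \Phi(x, B(x))$. A point $(x, B)$ is stationary for $\Phi$ if and only if $B = B(x)$ and $\nabla F(x) = 0$.
\end{lemma}

\begin{proof}
The first assertion follows from $\varphi > 0$, $\Q(B) \succeq O$, and $\Q(B(x)) = [W(x)]_{+}$. The $C^{1}$ function $\Phi - F$ is therefore minimal at $(x, B(x))$, and $\nabla \Phi(x, B(x)) = (\nabla F(x), O)$. It remains to prove that $\nabla_{B} \Phi(x, B) \neq O$ whenever $R \neq O$. For fixed $x$, the function $\Phi / c$ differs by a constant from
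\begin{align*}
E(B) \coloneqq \tfrac{1}{2} \Vert \Q(B) - W \Vert^{2} + \tfrac{1}{2} \Vert T R T \Vert^{2} + \Vert R \Vert^{4} \varphi(\langle B, R \rangle).
\end{align*}
Work in an eigenbasis of $B$, and put $t \coloneqq \langle B, R \rangle$. Let $R^{0}$ be the matrix that keeps the entries $R_{ij}$ with $\kappa_{ij} = 0$ and has zeros elsewhere. Note that $\varphi'(t) = \varphi(t) / \sqrt{1 + t^{2}} > 0$.

Suppose that $R^{0} \neq O$. By~\eqref{eq:kappa}, both $B^{3}$ and $\Q(B)$ have zero derivative in the direction $R^{0}$. Hence $\D E(B) R^{0} = \Vert R \Vert^{4} \varphi'(t) \Vert R^{0} \Vert^{2} > 0$.

Suppose that $R^{0} = O$. Put $D_{ij} \coloneqq R_{ij} / \kappa_{ij}$ if $\kappa_{ij} > 0$, and $D_{ij} \coloneqq 0$ otherwise. The derivative of $R$ in the direction $D$ is $R$. We have $\Q(B) - W = R + \Q(-B)$, and $\langle \Q(-B), \D\Q(B) D \rangle = 0$ by~\eqref{eq:kappa}. Therefore
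\begin{align*}
\D E(B) D = \sum_{i,j} \kappa_{ij}^{+} R_{ij} D_{ij} + \Vert T R T \Vert^{2} + \Vert R \Vert^{4} \big( 4 \varphi(t) + t \varphi'(t) + \varphi'(t) \langle D, R \rangle \big) \geq 3 \varphi(t) \Vert R \Vert^{4} > 0,
\end{align*}
because $R_{ij} D_{ij} \geq 0$ and $|t| \varphi'(t) \leq \varphi(t)$.
\end{proof}

\begin{lemma} \label{lem:basic}
For every $\gamma > 0$, we have $F \leq f$ on the feasible set. A point $x$ is a KKT point if and only if $\rho(x) = 0$ and $\nabla F(x) = 0$. In this case, $\Lambda(x)$ is its multiplier and $F(x) = f(x)$. If $\gamma \geq \gamma_{\min} \coloneqq \max\{1, 8\beta\}$, then all sublevel sets of $\Phi$ are compact.
\end{lemma}

\begin{proof}
For feasible $x$, we have $F(x) \leq \A(x, G(x)) = f(x)$. The function $\A(\, \cdot \,, [W(x)]_{+}) - F$ is minimal at $x$, and hence
\begin{align} \label{eq:gradF}
\nabla F = (\nabla f - J^{\ast} \Lambda) + c J^{\ast} \rho - (\D\Lambda)^{\ast} \rho + \tfrac{1}{2} \Vert \rho \Vert^{2} \nabla c.
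\end{align}
The equation $\rho(x) = 0$ means that $x$ is feasible, $Z(x) \succeq O$, and $G(x) Z(x) = O$. Together with~\eqref{eq:gradF}, this proves the ``if'' part. Conversely, the multiplier $\bar{\Lambda}$ of a KKT point satisfies $\N \bar{\Lambda} = J J^{\ast} \bar{\Lambda} = J \nabla f$. Thus $\Lambda(x) = \bar{\Lambda}$, which gives $\rho(x) = 0$, $\nabla F(x) = 0$, and $F(x) = f(x)$.

Let $\gamma \geq \gamma_{\min}$ and $S \succeq O$. From $\langle \Lambda, r \rangle \leq \Vert \Lambda \Vert^{2} / c + \frac{c}{4} \Vert r \Vert^{2}$ and $\nu(x) \leq \Vert r(x, S) \Vert$, we obtain
\begin{align} \label{eq:coercive}
\A(x, S) \geq f(x) + \beta \nu(x)^{2} - 1 + \frac{\gamma}{8} \Vert r(x, S) \Vert^{2}.
\end{align}
So $x$ is bounded on a sublevel set of $\Phi$. Since $\varphi(t) \geq 1 / (1 + 2|t|)$, we also have $\Phi - F \geq \Vert R \Vert^{4} / (1 + 2 \Vert B \Vert \Vert R \Vert)$. For bounded $x$, the norm $\Vert R \Vert$ grows like $\Vert B \Vert^{3}$, so $B$ is bounded as well.
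\end{proof}

The next lemma determines the threshold for $\gamma$. Its first part is an estimate of the type used in~\cite{GP}. Its second part restores feasibility without changing the rank of $S$, which is what the second-order analysis needs.

\begin{lemma} \label{lem:estimates}
For every $\alpha \in \R$, there exist $\bar{\gamma} \geq \gamma_{\min}$ and $C_{0} > 0$ such that the following statements hold for all $\gamma \geq \bar{\gamma}$:
\begin{itemize}
\item[(i)] if $F(x) \leq \alpha + 1$, then $\Vert \nabla F(x) \Vert \geq \Vert \rho(x) \Vert$;
\item[(ii)] if $S \succeq O$ and $\A(x, S) \leq \alpha + 1$, then some feasible point $z$ satisfies
\begin{align*}
\rank G(z) = \rank S, \qquad \Vert z - x \Vert \leq C_{0} \Vert r(x, S) \Vert, \qquad f(z) + \Vert r(x, S) \Vert^{2} \leq \A(x, S).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Let $S \succeq O$ and $\A(x, S) \leq \alpha + 1$, and write $r = r(x, S)$. By~\eqref{eq:coercive}, the point $x$ lies in a compact set independent of $\gamma$, and $\Vert r \Vert = \mathcal{O}(\gamma^{-1/2})$. All constants in this proof are independent of $\gamma$, $x$, and $S$. On that compact set, the eigenvalues of $\N$ are at least some $\sigma > 0$. Moreover, $S$ is bounded, $\P(x) = \mathcal{O}(\Vert r \Vert^{2})$, and $\nabla c = \mathcal{O}(c)$.

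(i) Take $S = [W]_{+}$, so that $r = \rho$. Put $V \coloneqq G - S$ and $\widehat{Z} \coloneqq c [-W]_{+}$. Then $Z = cV + \widehat{Z}$ and $S \widehat{Z} = O$, and hence
\begin{align*}
G \widehat{Z} = V (Z - cV) = \mathcal{O}(\Vert r \Vert + c \Vert r \Vert^{2}).
\end{align*}
The definition of $\Lambda$ now gives
\begin{align*}
J (\nabla f - J^{\ast} \Lambda) = (0, G^{2} \circledcirc Z) + \P \Lambda = c \, (0, G^{2} \circledcirc V) + \mathcal{O}(\Vert r \Vert + c \Vert r \Vert^{2}).
\end{align*}
By~\eqref{eq:gradF}, we get $J \nabla F = c \N r + \mathcal{O}(\Vert r \Vert + c \Vert r \Vert^{2})$. For large $\gamma$, it follows that $\Vert J \nabla F \Vert \geq \frac{1}{2} \sigma \gamma \Vert r \Vert$. This proves (i), since $J$ is bounded.

(ii) For $\xi = (\xi_{0}, \Xi) \in \R^{m} \times \S^{d}$, consider the equation
\begin{align} \label{eq:restore}
\C(x - J(x)^{\ast} \xi) - \left( 0, \, (I + \tfrac{1}{2} \Xi S) \, S \, (I + \tfrac{1}{2} \Xi S)^{\top} \right) = 0.
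\end{align}
At $\xi = 0$, its left-hand side has value $r$ and derivative $\xi \mapsto - J J^{\ast} \xi - (0, S^{2} \circledcirc \Xi)$. It can thus be written as $r - \N \xi + \mathcal{E}(\xi)$, where $\mathcal{E}(0) = 0$ and $\D\mathcal{E}(\xi) = \mathcal{O}(\Vert r \Vert + \Vert \xi \Vert)$ for $\Vert \xi \Vert \leq 1$. For large $\gamma$, the map $\xi \mapsto \N^{-1}(r + \mathcal{E}(\xi))$ is a contraction of the ball $\Vert \xi \Vert \leq 2 \Vert r \Vert / \sigma$ into itself. Its fixed point solves~\eqref{eq:restore} and satisfies $\xi = \N^{-1} r + \mathcal{O}(\Vert r \Vert^{2})$.

Put $z \coloneqq x - J^{\ast} \xi$, so that $z - x = \mathcal{O}(\Vert r \Vert)$. For large $\gamma$, the matrix $I + \frac{1}{2} \Xi S$ is invertible. Hence $z$ is feasible and $\rank G(z) = \rank S$. Finally,
\begin{align*}
f(z) = f(x) - \langle J \nabla f, \N^{-1} r \rangle + \mathcal{O}(\Vert r \Vert^{2}) = f(x) - \langle \Lambda, r \rangle + \mathcal{O}(\Vert r \Vert^{2}),
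\end{align*}
which is at most $\A(x, S) - \Vert r \Vert^{2}$ for large $\gamma$.
\end{proof}

For a KKT point $\bar{x}$, let $\Hs(h, D)$ denote the quadratic form of $\nabla^{2} \Phi(\bar{x}, B(\bar{x}))$ at $(h, D) \in \R^{n} \times \S^{d}$. Bars denote values at $(\bar{x}, B(\bar{x}))$. In particular, $\Q(\bar{B}) = G(\bar{x})$ and $\bar{T} = (\bar{Z} / \bar{c})^{3}$.

\begin{lemma} \label{lem:curve}
Let $\gamma > 0$, and let $\bar{x}$ be a KKT point. For every $h \in \T$, there exists $D \in \S^{d}$ such that $\Hs(h, D) = h^{\top} H h$.
\end{lemma}

\begin{proof}
Take a $C^{2}$ curve $x_{t} \in \M$ through $\bar{x}$ with velocity $h$ at $t = 0$. Let $\Pi_{t}$ and $\Gamma$ be the orthogonal projections onto ${\rm Ker}\, G(x_{t})$ and onto the range of $\bar{Z}$, respectively. Then $\Pi_{0} \Gamma = \Gamma$. Define
\begin{align*}
Y_{t} \coloneqq \frac{1}{c(x_{t})} \Pi_{t} \Gamma Z(x_{t}) \Gamma \Pi_{t}, \qquad B_{t} \coloneqq G(x_{t})^{1/3} - Y_{t}^{1/3}.
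\end{align*}
For small $t$, the matrices $G(x_{t})$ and $Y_{t}$ are positive semidefinite, have constant ranks, and have orthogonal ranges. Their nonzero eigenvalues stay away from zero, so $\Pi_{t}$ and $B_{t}$ are $C^{2}$ in $t$. We have $B_{0} = \bar{B}$ and $\Q(B_{t}) = G(x_{t})$, and thus $\A(x_{t}, \Q(B_{t})) = f(x_{t})$.

Along this curve, $R = Z(x_{t}) / c(x_{t}) - Y_{t} = \mathcal{O}(t)$. Differentiating $\Pi_{t}^{2} = \Pi_{t}$ gives $\Pi_{0} \dot{\Pi}_{0} \Pi_{0} = O$. Therefore $\Gamma \Pi_{t} \Gamma = \Gamma + \mathcal{O}(t^{2})$ and $\Gamma R \Gamma = \mathcal{O}(t^{2})$. Since $T = \Gamma \bar{T} \Gamma + \mathcal{O}(t)$, we get $T R T = \mathcal{O}(t^{2})$. Consequently,
\begin{align*}
\Phi(x_{t}, B_{t}) = f(x_{t}) + \mathcal{O}(t^{4}).
\end{align*}
The point $(\bar{x}, \bar{B})$ is stationary by Lemmas~\ref{lem:fiber} and~\ref{lem:basic}. Lemma~\ref{lem:manifold} now gives the assertion with $D = \dot{B}_{0}$.
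\end{proof}

\begin{theorem} \label{thm:exact}
Let Assumption~\ref{ass} hold, and let $\alpha \in \R$. There exists $\bar{\gamma}$ such that, for every $\gamma \geq \bar{\gamma}$, the $C^{2}$ function $\Phi$ has compact sublevel sets, and $x \mapsto (x, B(x))$ is a bijection from the KKT points of~\eqref{NSDP} with $f \leq \alpha$ onto the stationary points of $\Phi$ with $\Phi \leq \alpha$. Corresponding points $\bar{x}$ and $(\bar{x}, \bar{B})$ satisfy $\Phi(\bar{x}, \bar{B}) = f(\bar{x})$, and the following statements hold:
\begin{itemize}
\item[(i)] $\bar{x}$ is a global solution if and only if $(\bar{x}, \bar{B})$ is a global minimizer of $\Phi$;
\item[(ii)] $\bar{x}$ is a local solution if and only if $(\bar{x}, \bar{B})$ is a local minimizer of $\Phi$;
\item[(iii)] $\bar{x}$ satisfies WSONC if and only if $\nabla^{2} \Phi(\bar{x}, \bar{B})$ is positive semidefinite;
\item[(iv)] strict complementarity holds and $H$ is positive definite on $\T$ if and only if $\nabla^{2} \Phi(\bar{x}, \bar{B})$ is positive definite.
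\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar{\gamma}$ from Lemma~\ref{lem:estimates}. The compactness, the bijection, and the equality of values follow from Lemmas~\ref{lem:fiber},~\ref{lem:basic}, and~\ref{lem:estimates}~(i).

(i) The function $\Phi$ attains its minimum at a stationary point, and~\eqref{NSDP} attains its minimum at a KKT point. Both values are at most $f(\bar{x}) \leq \alpha$, so they coincide by the bijection.

(ii) Suppose that $(\bar{x}, \bar{B})$ is a local minimizer. Since $B(\cdot)$ is continuous, $f(x) \geq F(x) = \Phi(x, B(x)) \geq f(\bar{x})$ for feasible $x$ near $\bar{x}$. Conversely, suppose that $\bar{x}$ is a local solution. As $(x, B) \to (\bar{x}, \bar{B})$, we have $r(x, \Q(B)) \to 0$, so the point $z$ given by Lemma~\ref{lem:estimates}~(ii) tends to $\bar{x}$. Thus $\Phi(x, B) \geq \A(x, \Q(B)) \geq f(z) \geq f(\bar{x})$ near $(\bar{x}, \bar{B})$.

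(iii) The ``if'' part follows from Lemma~\ref{lem:curve}. For the converse, fix $(h, D)$, and put $x_{t} \coloneqq \bar{x} + t h$ and $B_{t} \coloneqq \bar{B} + t D$ for small $t > 0$. The matrix $\bar{B}$ has exactly $p \coloneqq \rank G(\bar{x})$ positive eigenvalues. Let $S_{t}$ be obtained from $\Q(B_{t})$ by replacing all but its $p$ largest eigenvalues by zero. Then $\rank S_{t} = p$, and $S_{t} = \Q(B_{t}) + \mathcal{O}(t^{3})$ by the Lipschitz continuity of eigenvalues. Hence
\begin{align*}
r(x_{t}, S_{t}) = t \dot{r} + o(t), \qquad \dot{r} \coloneqq J(\bar{x}) h - (0, \D\Q(\bar{B}) D).
\end{align*}
Apply Lemma~\ref{lem:estimates}~(ii) to $(x_{t}, S_{t})$. We obtain $z_{t} \in \M$ such that
\begin{align*}
\Phi(x_{t}, B_{t}) \geq f(z_{t}) + t^{2} \Vert \dot{r} \Vert^{2} + \frac{\bar{c} \, t^{2}}{2} \Vert \bar{T} \dot{R} \bar{T} \Vert^{2} + o(t^{2}),
\end{align*}
where $\dot{R}$ is the derivative of $R$ in the direction $(h, D)$. As $t \to 0$, the quotients $(z_{t} - \bar{x}) / t$ have a cluster point $h' \in \T$, and $\Vert h' - h \Vert \leq C_{0} \Vert \dot{r} \Vert$. By Lemma~\ref{lem:manifold},
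\begin{align} \label{eq:Hlower}
\Hs(h, D) \geq h'^{\top} H h' + 2 \Vert \dot{r} \Vert^{2} + \bar{c} \, \Vert \bar{T} \dot{R} \bar{T} \Vert^{2}.
\end{align}
Under WSONC, the right-hand side is nonnegative.

(iv) Suppose that the two conditions hold and that $\Hs(h, D) \leq 0$. Then~\eqref{eq:Hlower} gives $h' = 0$, $\dot{r} = 0$, and $\bar{T} \dot{R} \bar{T} = O$. Hence $h = 0$ and $\D\Q(\bar{B}) D = O$. Work in an eigenbasis of $\bar{B}$, which is nonsingular by strict complementarity. By~\eqref{eq:kappa}, $D_{ij} = 0$ unless $\lambda_{i}, \lambda_{j} < 0$. For the remaining entries, $\bar{T} \dot{R} \bar{T} = O$ gives $\kappa_{ij} D_{ij} = 0$. Thus $D = O$.

Conversely, suppose that $\Hs$ is positive definite. Then $H$ is positive definite on $\T$ by Lemma~\ref{lem:curve}. If strict complementarity failed, the projection $D$ onto ${\rm Ker}\, \bar{B}$ would be nonzero. Along $\bar{B} + t D$, both $\Q(B)$ and $R$ change by $\mathcal{O}(t^{3})$, so $\Hs(0, D) = 0$, a contradiction.
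\end{proof}

\section{The necessary number of auxiliary variables} \label{sec:lower}
We now show that no formula can work with fewer than $N = d(d+1)/2$ auxiliary variables. It suffices to consider the problems
\begin{align} \label{model}
\mini_{x = (X, u) \in \S^{d} \times \R} ~ f(X, u) \quad \subj \quad X \succeq O,
\end{align}
where $f$ is of class $C^{\infty}$ and has bounded sublevel sets. They satisfy Assumption~\ref{ass}. We denote the optimal value by $f^{\ast}$.

\begin{definition} \label{def:formula}
A $C^{2}$ formula with $q \geq 0$ auxiliary variables is a real-valued $C^{2}$ function $\Psi$ that assigns to each problem~\eqref{model} the function
\begin{align*}
\Phi(x, a) = \Psi \big( a, X, f(x), \D f(x), \ldots, \D^{k} f(x) \big) \qquad (a \in \R^{q}),
\end{align*}
where $k$ is any fixed integer. We call $\Phi$ \emph{globally exact} if its set of global minimizers is compact and projects onto the solution set of~\eqref{model}. We call $\Phi$ \emph{reliable} if it has a compact sublevel set with two properties: its projection contains all feasible points with $f \leq f^{\ast} + 1$, and every local minimizer in it projects to a KKT point satisfying WSONC.
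\end{definition}

In~\eqref{model}, $G(x) = X$ has constant derivatives. Hence the definition covers every expression that depends in a $C^{2}$ way on $a$ and on the values and finitely many derivatives of the data at $x$. Global exactness corresponds to the weakest notion of exactness in~\cite{DG89}. Reliability says that a descent method started from a good feasible point cannot be trapped at a spurious local minimizer. The function~\eqref{def:Phi} is given by a $C^{2}$ formula with $q = N$ and $k = 1$. By Theorem~\ref{thm:exact} with $\alpha = f^{\ast} + 1$, it is both globally exact and reliable for all large $\gamma$.

Let $e(A) \coloneqq \frac{1}{2} \Vert [-A]_{+} \Vert^{2}$, which is the minimum of $\frac{1}{2} \Vert X - A \Vert^{2}$ over $X \succeq O$. The following lemma contains the dimension count.

\begin{lemma} \label{lem:core}
Let $q < N$, and let $\Theta \colon \S^{d} \times \R \times \R^{q} \to \R$ be of class $C^{2}$. For $M \in \mathbb{N}$, let $E_{M}$ be the set of $v \in \R$ for which some number $\mu(v)$ has the following properties:
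\begin{itemize}
\item[(a)] $\Theta(A, v - e(A), a) \geq \mu(v)$ for all $a$ and all $\Vert A \Vert \leq 1/M$;
\item[(b)] for each $A \succeq O$ with $\Vert A \Vert \leq 1/M$, there exists $a$ such that $\Theta(A, v, a) = \mu(v)$ and $\Vert a \Vert \leq M$;
\item[(c)] $\Theta(O, s, a) > \mu(v)$ for all $a$ and all $s \in (v, v + 1/M]$.
\end{itemize}
Then $E_{M}$ is nowhere dense.
\end{lemma}

\begin{proof}
Let $v \in E_{M}$. The set $K \coloneqq \{ a; \, \Vert a \Vert \leq M, \, \Theta(O, v, a) = \mu(v) \}$ is nonempty and compact. By (c), $\partial_{s} \Theta(O, v, a) \geq 0$ on $K$. We claim that this derivative vanishes at some $a_{v} \in K$.

Suppose that it is positive on $K$. For $a \in K$ and $D \in \S^{d}$, expand (a) at $A = \pm t D$ as $t \to 0$. Since $e(D) + e(-D) = \frac{1}{2} \Vert D \Vert^{2}$, we obtain
\begin{align*}
\nabla_{A} \Theta(O, v, a) = O, \qquad \langle D, \nabla_{AA}^{2} \Theta(O, v, a) D \rangle \geq \tfrac{1}{2} \partial_{s} \Theta(O, v, a) \Vert D \Vert^{2}.
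\end{align*}
By the implicit function theorem, near each point of $\{ O \} \times K$ the solutions of $\nabla_{A} \Theta(A, v, a) = O$ form the graph of a $C^{1}$ map $a \mapsto A$. Finitely many such neighborhoods cover $\{ O \} \times K$.

Let $A \succ O$ be sufficiently small, and take $a$ from (b). By compactness, $(A, a)$ lies in one of these neighborhoods. Since $e$ vanishes near $A$, property (a) shows that $A$ is a local minimizer of $\Theta(\, \cdot \,, v, a)$. Hence all small positive definite matrices lie in finitely many $C^{1}$ images of open subsets of $\R^{q}$. These images have measure zero because $q < N$. This contradiction proves the claim.

Suppose now that $E_{M}$ is dense in a bounded interval $I$. By (a) and the claim, there is a constant $C$ such that
\begin{align*}
\mu(v') \leq \Theta(O, v', a_{v}) \leq \mu(v) + C (v' - v)^{2} \quad \forall v, v' \in E_{M} \cap I.
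\end{align*}
Summing along arbitrarily fine chains in $E_{M} \cap I$ shows that $\mu$ is constant there. However, (b) at $v'$ and (c) at $v$ give $\mu(v') > \mu(v)$ when $0 < v' - v \leq 1/M$. This is a contradiction.
\end{proof}

We call $v$ a \emph{good level} if (a)--(c) hold for some $M$ after the requirement $\Vert a \Vert \leq M$ is deleted from (b). Then $\mu(v) = \min_{a} \Theta(O, v, a)$, and the same conditions hold for all larger $M$. If a good level $v$ belongs to no $E_{M}$, there are therefore matrices $A_{i} \succeq O$, tending to $O$ as fast as we please, such that
\begin{align} \label{eq:escape}
\Theta(A_{i}, v, a) = \mu(v) \quad \Longrightarrow \quad \Vert a \Vert > i.
\end{align}

In the next theorem, the index $j$ plays the role of the penalty parameter. It may also enumerate the rational values of several parameters.

\begin{theorem} \label{thm:lower}
Let $\Psi_{1}, \Psi_{2}, \ldots$ be $C^{2}$ formulas, each with fewer than $d(d+1)/2$ auxiliary variables, and let $\Phi_{1}, \Phi_{2}, \ldots$ be the functions they assign to a problem. Then the following statements hold:
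\begin{itemize}
\item[(i)] there is a problem~\eqref{model} for which no $\Phi_{j}$ is globally exact;
\item[(ii)] there is a problem~\eqref{model} for which no $\Phi_{j}$ is reliable.
\end{itemize}
\end{theorem}

\begin{proof}
We defeat each $\Psi_{j}$ on its own interval $I_{j} \coloneqq [\frac{1}{j+1}, \frac{1}{j}]$ of the variable $u$. Fix a $C^{\infty}$ function $\chi \geq 0$ that vanishes exactly on $[0,1]$ and tends to infinity with $|u|$. For $v_{0} \in \R$ and a $C^{\infty}$ pair $(\omega, \eta) \colon \R \to \S^{d} \times \R$ supported in $[0,1]$, put
\begin{align} \label{eq:testf}
f(X, u) \coloneqq v_{0} + \eta(u) + \tfrac{1}{2} \Vert X - \omega(u) \Vert^{2} + \chi(u).
\end{align}
Its minimum over $X \succeq O$ is $\ell(u) \coloneqq v_{0} + \eta(u) + e(\omega(u)) + \chi(u)$. Its KKT points are the points $([\omega(u)]_{+}, u)$ with $\ell'(u) = 0$.

A \emph{$j$-pattern} is a $C^{\infty}$ pair supported in $I_{j}$ whose $C^{j}$ norm is at most $4^{-j}$. If one $j$-pattern is chosen for each $j$, their sum is of class $C^{\infty}$. For $u \in I_{j}$, the resulting function $\Phi_{j}$ depends only on $v_{0}$ and on the $j$-th pattern.

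For fixed $j$, let $\Theta(A, s, a)$ be the value that $\Psi_{j}$ assigns to the objective $s + \frac{1}{2} \Vert X - A \Vert^{2}$ at $X = A$ and $a$. This function is of class $C^{2}$. It equals $\Phi_{j}((A, u), a)$ whenever $u \in {\rm int}\, I_{j}$ and $(\omega, v_{0} + \eta)$ is constantly equal to $(A, s)$ near $u$. Fix a compact interval $I' \subset {\rm int}\, I_{j}$ with nonempty interior. Choose $C^{\infty}$ functions $\zeta_{i} \geq 0$ $(i \in \mathbb{N})$ with disjoint supports in ${\rm int}\, I'$, such that $\zeta_{i} = 1$ near some point $u_{i}$.

\medskip
\noindent
(i) We use only patterns with $\eta + e(\omega) \geq 0$. Then $f^{\ast} = v_{0}$, and $(O, 1/j)$ is a solution. If $\Phi_{j}$ is globally exact, then $v_{0}$ and the $j$-th pattern have the following property:
\begin{itemize}
\item[(G)] the minimizers of $\Phi_{j}$ on $\{ u \in I_{j} \}$ form a compact set that projects onto the solutions with $u \in I_{j}$.
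\end{itemize}
Let $V_{j}$ be the set of $v_{0}$ for which all these $j$-patterns satisfy (G). We show that $V_{j}$ is meager.

Let $v_{0} = v \in V_{j}$. The minimum value in (G) is $\mu(v) \coloneqq \min_{a} \Theta(O, v, a)$ for every pattern, because it is attained at $x = (O, 1/j)$, where all derivatives of the pattern vanish. For small $A$, the pattern $(\zeta_{1} A, -\zeta_{1}^{2} e(A))$ gives (a). If $A \succeq O$, then $(A, u_{1})$ is a solution, and we get (b) without the bound on $a$. For small $t > 0$, the pattern $(O, t \zeta_{1})$ gives (c), because $(O, u_{1})$ is then not a solution. Thus $v$ is a good level.

If $v$ belonged to no $E_{M}$, we could take the matrices in~\eqref{eq:escape} so small that $(\sum_{i} \zeta_{i} A_{i}, 0)$ is a $j$-pattern. All points $(A_{i}, u_{i})$ would be solutions, and~\eqref{eq:escape} would contradict the compactness in (G). Hence $V_{j} \subset \bigcup_{M} E_{M}$, which is meager by Lemma~\ref{lem:core}.

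By the Baire category theorem, some $v_{0}$ lies outside $\bigcup_{j} V_{j}$. For each $j$, choose a pattern violating (G). Their sum gives the required problem.

\medskip
\noindent
(ii) We take $v_{0} = 0$ and allow all patterns. Then $\ell \leq f^{\ast} + 1$ on $[0,1]$. Put $m(u) \coloneqq \inf_{X, a} \Phi_{j}((X, u), a)$. If $\Phi_{j}$ is reliable, then the $j$-th pattern has the following property:
\begin{itemize}
\item[(R)] the infimum $m(u)$ is attained for all $u \in I_{j}$, and its minimizers are bounded uniformly in $u$; if $u \in {\rm int}\, I_{j}$ is a local minimizer of $m$ and $(X, a)$ attains $m(u)$, then $(X, u)$ is a KKT point satisfying WSONC.
\end{itemize}
In this case, $m$ is continuous on $I_{j}$. It suffices to find, for each $j$, a pattern violating (R). Suppose that all $j$-patterns satisfy (R). By multiplying with a fixed cutoff function, we can prescribe on $I'$ any $C^{\infty}$ pair whose $C^{j}$ norm is sufficiently small.

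For small $A$ and $v$, prescribe the constant pair $(A, v - e(A))$. Then $m$ is equal on $I'$ to a constant $V(A, v)$. Every interior point of $I'$ is a local minimizer of $m$, so all minimizers have $X = [A]_{+}$. We claim that, for small $A$ and small $v < v'$,
\begin{align} \label{eq:monotone}
V(O, v) < V(A, v'), \qquad V(A, v) < V(O, v').
\end{align}

Choose $u_{-} < u' < u_{0} < u'' < u_{+}$ in ${\rm int}\, I'$. Let $\tau_{0}$ be a $C^{\infty}$ function that vanishes outside $(u_{-}, u_{+})$, equals $1$ on a closed interval $I'' \subset (u', u'')$ with $u_{0} \in {\rm int}\, I''$, and has nonzero derivative elsewhere in $(u_{-}, u_{+})$. Let $\psi \geq 0$ be a $C^{\infty}$ function supported in $(u', u'')$ that is monotone on each side of $u_{0}$, has a nondegenerate maximum at $u_{0}$, and has no other critical point in $I''$. For $\varepsilon \in (0, 1]$, put $\tau \coloneqq \tau_{0} + \varepsilon \psi$. Then $u_{0}$ is the only critical point of $\tau$ in $(u_{-}, u_{+})$, with $\tau''(u_{0}) < 0$ and $\tau(u_{0}) > 1$. For the two inequalities in~\eqref{eq:monotone}, prescribe respectively
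\begin{align*}
\omega \coloneqq \tau^{2} A \quad \mbox{or} \quad \omega \coloneqq (1 - \tau)^{2} A, \qquad \mbox{with} \quad \eta \coloneqq v + (v' - v) \tau - e(\omega).
\end{align*}
These pairs are of class $C^{\infty}$ because $e(tA) = t^{2} e(A)$ for $t \geq 0$. They are small in the $C^{j}$ norm uniformly in $\varepsilon$.

On $I'$, we have $\ell = v + (v' - v) \tau$. Thus the only KKT point with $u \in (u_{-}, u_{+})$ has $u = u_{0}$. Near $u_{0}$, the feasible curve $([\omega(u)]_{+}, u)$ is smooth and has constant rank, and $\ell''(u_{0}) < 0$. By Lemma~\ref{lem:manifold}, this KKT point violates WSONC. Property (R) then shows that $m$ has no local minimizer in $(u_{-}, u_{+})$. Since $m(u_{-}) = m(u_{+})$, it follows that
\begin{align*}
\Phi_{j}((X, u_{0}), a) \geq m(u_{0}) \geq \min \{ m(u'), m(u'') \} > m(u_{-}) \quad \forall (X, a).
\end{align*}
The last two quantities do not depend on $\varepsilon$, and $m(u_{-})$ is the left-hand side of the respective inequality in~\eqref{eq:monotone}. As $\varepsilon \to 0$, the derivatives of $(\omega, \eta)$ at $u_{0}$ converge to those of the constant pair defining its right-hand side. Passing to the limit and then minimizing over $(X, a)$ proves~\eqref{eq:monotone}.

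By~\eqref{eq:monotone}, the function $\mu(v) \coloneqq V(O, v)$ is strictly increasing near $0$, and at each of its continuity points $V(A, v) = \mu(v)$ for all small $A$. Such a point $v$ is a good level. Indeed, (a) follows from the definition of $V$, (b) without the bound holds because the minimizers have $X = [A]_{+} = A$, and (c) follows from $\Theta(O, s, a) \geq \mu(s)$.

If $v$ belonged to no $E_{M}$, then the pair $(\sum_{i} \zeta_{i} A_{i}, v)$ with $A_{i}$ from~\eqref{eq:escape} would violate the boundedness in (R). Thus $\bigcup_{M} E_{M}$ contains all but countably many points of an interval. This contradicts Lemma~\ref{lem:core} and the Baire category theorem.
\end{proof}

The problems constructed above oscillate on infinitely many scales, because the penalty parameter was allowed to depend on the problem arbitrarily. If one parameter has to serve all nearby problems, the obstruction already appears for strongly convex ones, and the form of the function plays no role.

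\begin{corollary} \label{cor:convex}
Consider the minimization of $\frac{1}{2} \Vert X - A \Vert^{2}$ over $X \succeq O$. Let $\Phi(X, a; A)$, with $a \in \R^{q}$, be of class $C^{2}$ in all its arguments. Suppose that, for all small $A$, its minimum over $(X, a)$ is the optimal value $e(A)$ and is attained at $X = [A]_{+}$ with $a$ in a fixed bounded set. Then $q \geq d(d+1)/2$.
\end{corollary}

\begin{proof}
For $\Theta(A, s, a) \coloneqq s + \Phi(A, a; A)$ and $\mu(v) \coloneqq v$, we have $E_{M} = \R$ for large $M$. Apply Lemma~\ref{lem:core}.
\end{proof}

\begin{remark} \label{rem:multiplier}
The multiplier $Z$ also has $N$ entries, but it cannot take the place of $B$. Let $\lambda(u) \coloneqq \exp(-1/u^{2}) \sin^{2}(1/u)$ and $\lambda(0) \coloneqq 0$. Consider the constraint $t \geq 0$ and an objective equal to $\lambda(u) t - t^{2}/2$ near the origin. Let $u_{k} \to 0$ be local maximizers of $\lambda$, and put $\lambda_{k} \coloneqq \lambda(u_{k}) > 0$. Both $(t, u, Z) = (0, u_{k}, \lambda_{k})$ and $(\lambda_{k}, u_{k}, 0)$ satisfy the KKT conditions, and their objective values differ by $\lambda_{k}^{2}/2$. If a $C^{2}$ function of $(t, u, Z)$ is stationary at all these points, its restriction $\phi_{k}$ to the segment joining the $k$-th pair satisfies
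\begin{align*}
\phi_{k}(1) - \phi_{k}(0) = \int_{0}^{1} \left( \tfrac{1}{2} - s \right) \left( \phi_{k}''(s) - \phi_{k}''(0) \right) ds = o(\lambda_{k}^{2}).
\end{align*}
Hence no augmented Lagrangian for this problem can be of class $C^{2}$ while being stationary and equal to $f$ at all KKT pairs.
\end{remark}

\begin{remark} \label{rem:scope}
We comment on the scope of the results.
\begin{itemize}
\item[(a)] All proofs remain valid when $\S^{d}$ is replaced by a space of block diagonal symmetric matrices and $N$ by its dimension. In particular, $p$ scalar inequalities need exactly $p$ auxiliary variables.
\item[(b)] Weaker requirements than those of Definition~\ref{def:formula} can be met with fewer variables. Let $\vartheta \geq 0$ be smooth, with $\vartheta(t) = t^{2}$ for $t \leq 0$ and $\vartheta(t) = 0$ for $t \geq 1$. Replace $\Vert [-W]_{+} \Vert^{2}$ in $F$ by $\delta^{2} \, {\rm tr}\, \vartheta(W / \delta)$. This gives a $C^{2}$ majorant of $F$ that agrees with $F$ at the solutions where $G$ has no eigenvalue in $(0, \delta)$. For large $\gamma$ and small $\delta$, its global minimizers are therefore solutions. By Theorem~\ref{thm:lower}, this family misses solutions on some problems and has spurious local minimizers on some problems. Taking $\delta = \exp(a)$ as a variable recovers all solutions, so compactness cannot be omitted from global exactness.
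\item[(c)] Robinson's constraint qualification cannot replace nondegeneracy if exactness is to be uniform as in Corollary~\ref{cor:convex}. Minimizing $t$ subject to $t \geq w$ and $t \geq -w$ gives the optimal value $|w|$. This is not the attained minimum of any family of functions differentiable in $w$.
\end{itemize}
\end{remark}

\section{An exact penalty method for second-order stationary points} \label{sec:method}
The threshold $\bar{\gamma}$ need not be known. Following the idea of Glad and Polak~\cite{GP}, we use the inequality of Lemma~\ref{lem:estimates}~(i) as a test for increasing $\gamma$. As in~\cite{Ya}, a feasible point $x_{0}$ is given.

\begin{algorithm}[ht]
\caption{~(Exact penalty method)} \label{algo}
\begin{algorithmic}[1]
\State Take $\gamma \geq \gamma_{\min}$, $\theta > 1$, and positive numbers $\delta_{k} \to 0$. Put $\widehat{w} \coloneqq (x_{0}, B_{\gamma}(x_{0}))$ and $k \coloneqq 1$.
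\State Run a trust region method on $\Phi_{\gamma}$ from $\widehat{w}$ until it reaches a point $w_{k} = (x_{k}, B_{k})$ with
\begin{align*}
\Phi_{\gamma}(w_{k}) \leq f(x_{0}), \qquad \Vert \nabla \Phi_{\gamma}(w_{k}) \Vert \leq \delta_{k}, \qquad \nabla^{2} \Phi_{\gamma}(w_{k}) + \delta_{k} I \succeq O.
\end{align*}
\State If $\Vert \nabla F_{\gamma}(x_{k}) \Vert \geq \Vert \rho_{\gamma}(x_{k}) \Vert$, put $\widehat{w} \coloneqq w_{k}$. Otherwise, replace $\gamma$ by $\theta \gamma$ and put $\widehat{w} \coloneqq (x_{0}, B_{\gamma}(x_{0}))$.
\State Increase $k$ by one and return to Step~2.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step~2 is finite. By Lemmas~\ref{lem:fiber} and~\ref{lem:basic}, it starts in the compact set $\{ \Phi_{\gamma} \leq f(x_{0}) \}$. For a $C^{2}$ function with a compact initial sublevel set, the monotone trust region method of~\cite{MS} stops at, or accumulates at, a point with zero gradient and positive semidefinite Hessian.
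\end{remark}

\begin{theorem} \label{thm:method}
Under Assumption~\ref{ass}, Algorithm~\ref{algo} increases $\gamma$ only finitely often, and $\{ w_{k} \}$ is bounded. For every accumulation point $(\bar{x}, \bar{B})$, the point $\bar{x}$ is a KKT point of~\eqref{NSDP} with multiplier $\Lambda(\bar{x})$ and satisfies WSONC.
\end{theorem}

\begin{proof}
We always have $F_{\gamma}(x_{k}) \leq \Phi_{\gamma}(w_{k}) \leq f(x_{0})$. By Lemma~\ref{lem:estimates}~(i) with $\alpha = f(x_{0})$, the test in Step~3 is passed whenever $\gamma \geq \bar{\gamma}$. Hence $\gamma$ is eventually constant, and $\{ w_{k} \}$ is bounded by Lemma~\ref{lem:basic}.

At an accumulation point, the gradient of $\Phi_{\gamma}$ vanishes and its Hessian is positive semidefinite. Lemma~\ref{lem:fiber} gives $\bar{B} = B_{\gamma}(\bar{x})$ and $\nabla F_{\gamma}(\bar{x}) = 0$. The test is passed for all large $k$, so $\rho_{\gamma}(\bar{x}) = 0$ by continuity. The assertions now follow from Lemmas~\ref{lem:basic} and~\ref{lem:curve}, which apply even if the final value of $\gamma$ is below $\bar{\gamma}$.
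\end{proof}

\section{Conclusion} \label{sec:conclusion}
For nondegenerate NSDPs with a $d \times d$ matrix constraint, twice continuous differentiability and exactness of a penalty function are compatible precisely when at least $d(d+1)/2$ auxiliary variables are allowed. With this number, one explicit function preserves the KKT points, the weak second-order points, and the local and global solutions, and a trust region method reaches second-order points with a bounded penalty parameter.

Two questions remain. Our lower bound uses problems with $n = d(d+1)/2 + 1$ variables, and the minimal number for smaller $n$ is not determined here. Also, as with Fletcher's function, evaluating $\Phi$ requires solving a linear system, and its Hessian involves third derivatives of the data. It would be useful to find an implementation that avoids these derivatives.

\end{document}
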